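# Halting Linear Equations with Min and Max Operators: Equivalence with P-Matrix Complementarity and a Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Chatterjee, Luo, Saona and Svoboda study systems of linear equations with min and max operators (LEMMs) in which every mixed policy has spectral radius below one. These *halting* LEMMs generalize simple stochastic games and lie in UP ∩ coUP, but their exact complexity was left open. We show that solving them is polynomial-time equivalent to the P-matrix linear complementarity problem (P-LCP). The problem remains complete with only max operators, with a single negative coefficient, and with Value Iteration converging from every starting point.

We then classify all subclasses obtained by fixing a finite set of rational affine gates. The subclass is solvable in polynomial time if the gates are all non-negative, all non-expansive, all unary, or all integral. In every other case it is as hard as P-LCP. The first three tractable cases rest on a recent fixed-point algorithm from the literature. The hardness results do not.

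We do not settle whether a constant spectral gap makes halting LEMMs tractable. We do prove that such a gap permits an exponential interior-point handicap under every diagonal rescaling.

**Keywords:** Stochastic Games, Linear Complementarity, Value Iteration, Dichotomy

## 1 Introduction

**Optimization problem.** An LEMM asks for $\mathbf x\in\mathbb R^n$ with

$$
\begin{cases}
x_i=\min_{l\in\mathcal N(i)}x_l, & i\in S_{\min},\\
x_j=\max_{l\in\mathcal N(j)}x_l, & j\in S_{\max},\\
x_k=\mathbf q_k^\top\mathbf x+b_k, & k\in S_{\rm aff}.
\end{cases}\tag{1}
$$

Here the three index sets partition $[n]$, and the sets $\mathcal N(i)\subseteq[n]$ are non-empty. A *policy* selects one argument of each min and max operator, which turns (1) into a linear system $\mathbf x=\mathbf Q\mathbf x+\mathbf b$.

**Restrictive conditions.** Deciding the solvability of (1) is NP-complete [3]. Chatterjee et al. [3, 4] isolate two conditions that guarantee a unique solution. The system is *halting* if all convex combinations of policy matrices have spectral radius below one. It is *absolutely halting* if all matrices $|\mathbf Q|$ do. Simple stochastic games (SSGs) satisfy both.

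**Key open subproblem.** It is shown in [4] that Value Iteration (VI) converges for absolutely halting LEMMs and may diverge for halting ones. The authors take this as a sign that the classes differ in structure.

The smaller class has since become tractable. Quasipolynomial algorithms for stochastic games and $\ell_\infty$-contractions [14, 17] were followed by a polynomial one (Proposition 2), and an absolutely halting LEMM is a weighted $\ell_\infty$-contraction. The halting class is therefore the one that remains, and its known SSG-hardness no longer indicates difficulty. This leaves three questions:

- *What is the complexity of halting LEMMs?*
- *Is the divergence of VI the source of their difficulty?*
- *Which restrictions on the affine equations make them tractable?*

**Related work on linear complementarity.** Whether P-LCP is solvable in polynomial time is a long-standing question [5, 13]. Both SSGs [8] and ARRIVAL [9] reduce to it. The closest earlier result is due to Borzechowski et al. [2]. They prove that P-LCP is equivalent to solving min-max systems that have a unique solution for every choice of additive constants. This essentially gives the easy direction of our equivalence.

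Their promise concerns only the signs of the determinants of $\mathbf I-\mathbf Q$. Halting is much stronger, since it constrains every eigenvalue of every mixed policy. We show that the stronger promise gives no computational advantage.

**Related work on stabilization.** Fisher and Fuller [7] showed that a matrix with positive leading principal minors can be stabilized by a rapidly decreasing diagonal scaling. Locatelli and Schiavoni [12] treat all principal submatrices simultaneously. Separating time scales is also the basic device of singular perturbation theory [11]. We use the same idea. Our version covers a whole polytope of matrices, has polynomial bit complexity, and gives global convergence for non-smooth maps.

**Our contributions.**

1. Halting LEMMs are equivalent to P-LCP, even with only max operators, one negative coefficient, and globally convergent VI (Theorem 1).
2. For every finite set of rational gates, halting LEMMs over that set are either polynomially solvable or equivalent to P-LCP. The criterion is explicit (Theorem 2), in the style of Schaefer's theorem [15].
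3. A constant spectral gap does not bound the optimized handicap of E.-Nagy and Végh [6] by any polynomial (Theorem 3).

| Halting LEMMs with | Complexity | Reference |
|---|---|---|
| no further condition | **P-LCP-complete** | Theorem 1 |
| max only, one negative coefficient, convergent VI, $\gamma\le 1+2^{-n}$ | **P-LCP-complete** | Theorem 1 |
| any fixed gate set outside the four cases of Theorem 2 | **P-LCP-complete** | Theorem 2 |
| integer coefficients | **PTIME** | Lemma 5 |
| $\gamma\le1$ | PTIME | Lemma 4, from Proposition 2 |

*Figure 1: The classification, where $\gamma=\max_{\mathbf Q}\varrho(|\mathbf Q|)$ is the parameter of [4]. New results are in bold.*

## 2 Preliminaries

**Notations.** All inputs are rational and written in binary. We write $\|\cdot\|$ for the $\ell_\infty$ norm and its operator norm, $\varrho$ for the spectral radius, and $\mathbf e_i$ for the $i$th unit vector. The entries of the $\mathbf q_k$ are the *coefficients* of (1), and the $b_k$ are its *constants*. A max equation with one argument is a *copy*.

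Let $\mathcal Q$ be the set of policy matrices. Row $i$ of such a matrix is $\mathbf e_l^\top$ for some $l\in\mathcal N(i)$ if $i\notin S_{\rm aff}$, and is $\mathbf q_i^\top$ otherwise. Let $v(\mathbf x)$ be the right-hand side of (1). VI is the iteration $\mathbf x\mapsto v(\mathbf x)$.

Rows are chosen independently, so $\operatorname{conv}(\mathcal Q)$ is the product of the convex hulls of the rows. A difference of two maxima, or of two minima, lies between the least and the greatest difference of their arguments. Hence for all $\mathbf x,\mathbf x'$,

$$
v(\mathbf x)-v(\mathbf x')=\mathbf Q(\mathbf x-\mathbf x')\quad\text{for some }\mathbf Q\in\operatorname{conv}(\mathcal Q).\tag{2}
$$

**P-LCP.** A *P-matrix* is a square matrix whose principal minors are all positive. Given a P-matrix $\mathbf M$ and a vector $\mathbf r$, there is a unique $\mathbf z$ with

$$
\mathbf z\ge\mathbf 0,\qquad \mathbf w=\mathbf M\mathbf z+\mathbf r\ge\mathbf 0,\qquad \mathbf z^\top\mathbf w=0,
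$$

and P-LCP asks for it [5]. We treat all problems as search problems under a promise. A problem is *P-LCP-complete* if it reduces to P-LCP in polynomial time and conversely. Each of our reductions produces a single instance.

### 2.1 Restrictive conditions

We keep the numbering of [4].

- **C1 (halting).** $\varrho(\mathbf Q)<1$ for all $\mathbf Q\in\operatorname{conv}(\mathcal Q)$.
- **C1+ (absolutely halting).** $\gamma:=\max_{\mathbf Q\in\mathcal Q}\varrho(|\mathbf Q|)<1$.
- **C2 (non-negativity).** All coefficients and constants are non-negative.
- **C4 (one operator).** $S_{\min}$ or $S_{\max}$ is empty.

### 2.2 Results from the literature

**Proposition 1** ([4, Proposition 4]). *Under C1+ there is $\mathbf h\ge\mathbf 1$ with $\mathbf h\ge|\mathbf Q|\mathbf h+\mathbf 1$ for all $\mathbf Q\in\mathcal Q$.*

Read row by row, these are polynomially many linear inequalities. Thus $\mathbf h$ can be found in polynomial time.

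**Proposition 2** (as stated in [18, Theorem 10], which credits its reference [33]). *Let $f:[-1,1]^n\to[-1,1]^n$ satisfy $\|f(\mathbf x)-f(\mathbf y)\|\le(1-2^{-b})\|\mathbf x-\mathbf y\|$. Given an oracle that evaluates $f$ at dyadic points to any requested precision, a deterministic algorithm finds a point within $2^{-k}$ of the fixed point. Its bit complexity, including all queries and answers, is polynomial in $n+b+k$.*

Proposition 2 is used only in Lemma 4.

**Proposition 3** (continued fractions [16, Chapter 6]). *A rational number with denominator at most $R$ can be recovered in polynomial time from $R$ and an approximation with error less than $1/(2R^2)$.*

## 3 Equivalence Between Halting LEMMs and P-LCP

We begin with the easy direction. We include a proof because the formula for the minors is needed later.

**Lemma 1** (cf. [2, 8]). *An LEMM under C1 reduces to a P-LCP of dimension $\sum_{i\notin S_{\rm aff}}(|\mathcal N(i)|-1)$. Every principal minor of its matrix has the form $\det(\mathbf I-\mathbf Q)/\det(\mathbf I-\mathbf Q')$ with $\mathbf Q,\mathbf Q'\in\mathcal Q$.*

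*Proof.* Regard operators with one argument as affine equations. Split each operator with more than two arguments into a chain of binary operators. For any policy of the new system, the block of $\mathbf I-\mathbf Q$ on the new variables is unitriangular. Eliminating those variables leaves the corresponding matrix of an original policy. So the determinants are preserved, and they are positive by C1.

Let operator $i$ have arguments $x_{l(i)}$ and $x_{l'(i)}$. Put $\sigma_i=1$ for max and $\sigma_i=-1$ for min. Its equation says exactly that

$$
z_i=\sigma_i(x_i-x_{l(i)})\quad\text{and}\quad w_i=\sigma_i(x_i-x_{l'(i)})
$$

are non-negative with product zero.

Let $\mathbf Q^0$ select $l(i)$ everywhere. Let $\mathbf U$ have columns $\sigma_i\mathbf e_i$, and let $\mathbf G$ have rows $\sigma_i(\mathbf e_{l(i)}-\mathbf e_{l'(i)})^\top$. Then $\mathbf x=\mathbf Q^0\mathbf x+\mathbf b+\mathbf U\mathbf z$ and $\mathbf w=\mathbf z+\mathbf G\mathbf x$. This is an LCP with

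$$
\mathbf M=\mathbf I+\mathbf G(\mathbf I-\mathbf Q^0)^{-1}\mathbf U,\qquad \mathbf r=\mathbf G(\mathbf I-\mathbf Q^0)^{-1}\mathbf b.
$$

For a set $S$ of operators, the matrix determinant lemma gives

$$
\det\mathbf M_{S,S}=\frac{\det(\mathbf I-\mathbf Q^0+\mathbf U_{\cdot,S}\mathbf G_{S,\cdot})}{\det(\mathbf I-\mathbf Q^0)}.
$$

Finally, $\mathbf Q^0-\mathbf U_{\cdot,S}\mathbf G_{S,\cdot}$ is the policy that selects $l'(i)$ exactly for $i\in S$. □

### 3.1 Uniform stabilization

For the converse we must turn information on determinants into information on eigenvalues.

Fix $\mu\in(0,1]$. Call a real $n\times n$ matrix *$\mu$-regular* if its entries lie in $[-1,1]$ and its leading principal minors are at least $\mu$. Call a map $F:\mathbb R^n\to\mathbb R^n$ *$\mu$-regular* if for all $\mathbf x,\mathbf x'$ there is a $\mu$-regular matrix $\mathbf J$ with $F(\mathbf x)-F(\mathbf x')=\mathbf J(\mathbf x-\mathbf x')$. Set

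$$
K=\frac{n\cdot n!}{\mu},\qquad B=8nK^2,\qquad 0<\varepsilon\le\frac1{8K^3B^n},\qquad \mathbf E=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^n).\tag{3}
$$

**Lemma 2** (Uniform stabilization). *Every $\mu$-regular map $F$ has a unique zero, and the iteration $\mathbf x\mapsto\mathbf x-\mathbf EF(\mathbf x)$ converges to it from every starting point. In particular, $\varrho(\mathbf I-\mathbf E\mathbf J)<1$ for every $\mu$-regular matrix $\mathbf J$.*

*Proof.* By Cramer's rule, every leading principal block of a $\mu$-regular matrix has an inverse of norm at most $n!/\mu=K/n$. Ratios of consecutive leading principal minors lie in $[1/K,K]$. Block elimination in $F(\mathbf x)-F(\mathbf x')=\mathbf J(\mathbf x-\mathbf x')$ therefore gives two facts.

- **(a)** If $F_j(\mathbf x)=F_j(\mathbf x')$ for all $j\le k$, then $\|\mathbf x-\mathbf x'\|\le K\max_{j>k}|x_j-x'_j|$. An empty maximum is zero.
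- **(b)** If $F_j(\mathbf x)=F_j(\mathbf x')$ for all $j<k$, and $x_j=x'_j$ for all $j>k$, then $F_k(\mathbf x)-F_k(\mathbf x')=a(x_k-x_k')$ for some $a\in[1/K,K]$.

*Partial solutions.* For $0\le k\le n$, there is a unique point $\varphi^k(\mathbf x)$ that agrees with $\mathbf x$ in the coordinates $j>k$ and satisfies $F_1=\dots=F_k=0$. Uniqueness follows from (a).

For existence, start from $\varphi^0(\mathbf x)=\mathbf x$ and use induction. By (b), $F_k(\varphi^{k-1}(\mathbf x))$ has difference quotients in $[1/K,K]$ as a function of $x_k$, so it has a zero. In particular, $\mathbf x^*=\varphi^n(\mathbf x)$ is the unique zero of $F$.

*A potential.* Define

$$
y_k(\mathbf x)=x_k-\varphi^k(\mathbf x)_k,\qquad V(\mathbf x)=\max_kB^{-k}|y_k(\mathbf x)|.
$$

Fix $\mathbf x$ and abbreviate these as $y_k$ and $V$. The points $\varphi^{k-1}(\mathbf x)$ and $\varphi^k(\mathbf x)$ both solve the first $k-1$ equations. They agree beyond coordinate $k$ and differ by $y_k$ in coordinate $k$. By (a) and (b),

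$$
\|\varphi^{k-1}(\mathbf x)-\varphi^k(\mathbf x)\|\le K|y_k|,\qquad F_k(\varphi^{k-1}(\mathbf x))=a_ky_k,\quad a_k\in[1/K,K].
$$

Summing the first inequality gives

$$
\|\mathbf x-\varphi^k(\mathbf x)\|\le2KB^kV.\tag{4}
$$

Since $F_k$ is $n$-Lipschitz, we obtain

$$
|F_k(\mathbf x)-a_ky_k|\le2nKB^{k-1}V=\frac{B^kV}{4K},\qquad |F_k(\mathbf x)|\le2KB^nV.\tag{5}
$$

*One step.* Let $\mathbf x'=\mathbf x-\mathbf EF(\mathbf x)$. By (a), (5) and (3),

$$
\|\varphi^k(\mathbf x')-\varphi^k(\mathbf x)\|\le K\varepsilon^{k+1}\cdot2KB^nV\le\frac{\varepsilon^kV}{4K}.
$$

We have $y_k(\mathbf x')=y_k-\varepsilon^kF_k(\mathbf x)-(\varphi^k(\mathbf x')-\varphi^k(\mathbf x))_k$ and $\varepsilon^ka_k\le1$. Hence

$$
|y_k(\mathbf x')|\le\Big(1-\frac{\varepsilon^k}{K}\Big)B^kV+\frac{\varepsilon^kB^kV}{4K}+\frac{\varepsilon^kV}{4K}\le\Big(1-\frac{\varepsilon^n}{2K}\Big)B^kV.
$$

Thus $V$ decreases geometrically, and (4) with $k=n$ gives convergence to $\mathbf x^*$. For the last assertion, take $F(\mathbf x)=\mathbf J\mathbf x$. □

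### 3.2 From the stabilized iteration to an LEMM

Consider a map of the form

$$
f_i(\mathbf x)=\max\{\mathbf A_i^0\mathbf x+\beta_i^0,\ \mathbf A_i^1\mathbf x+\beta_i^1\},\qquad i\in[n],\tag{6}
$$

where the $\mathbf A_i^s$ are row vectors. Writing $\mathbf x=f(\mathbf x)$ in the form (1) introduces intermediate variables. These delay the iteration, and unequal delays can destroy stability. We therefore make all delays equal.

A *layered realization* of $f$ is an LEMM with layers $0,\dots,T-1$, where $T\ge2$, such that:

- layer $0$ consists of $x_1,\dots,x_n$;
- each variable in a layer $t\ge1$ is given by an affine equation or a copy that reads only layer $t-1$;
- each $x_i$ is the maximum of two variables in layer $T-1$, which compute the two affine functions in (6).

Any acyclic system of affine equations computing these $2n$ functions can be made layered by inserting polynomially many copies.

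**Lemma 3.** *Let $F_i(\mathbf x)=\min_{s\in\{0,1\}}(\mathbf J_i^s\mathbf x+c_i^s)$. Suppose that all $2^n$ matrices with $i$th row $\mathbf J_i^0$ or $\mathbf J_i^1$ are $\mu$-regular. Then $F$ is $\mu$-regular. Every layered realization of $f(\mathbf x)=\mathbf x-\mathbf EF(\mathbf x)$ satisfies C1 and C4, and VI converges on it from every starting point. Layer $0$ of its solution is the zero of $F$.*

*Proof.* The map $f$ has the form (6) with $\mathbf A_i^s=\mathbf e_i^\top-\varepsilon^i\mathbf J_i^s$ and $\beta_i^s=-\varepsilon^ic_i^s$. Let $\mathcal J$ be the set of matrices whose $i$th row lies on the segment from $\mathbf J_i^0$ to $\mathbf J_i^1$. Determinants are linear in each row, so all matrices in $\mathcal J$ are $\mu$-regular. The argument for (2) then shows that $F$ is $\mu$-regular.

Every $\mathbf Q\in\operatorname{conv}(\mathcal Q)$ is block-cyclic with $T$ blocks. Its $T$th power is block diagonal. The diagonal blocks are the cyclic rotations of one matrix product, so they have the same non-zero eigenvalues. The block at layer $0$ is $\mathbf I-\mathbf E\mathbf J$ for some $\mathbf J\in\mathcal J$. Lemma 2 gives $\varrho(\mathbf Q)<1$.

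Any $T$ consecutive steps of VI apply $f$ to layer $0$. By Lemma 2, this layer converges to the zero of $F$ along every residue class of times modulo $T$. After $T$ steps, the other layers are affine functions of recent values of layer $0$, so they converge too. □

**Theorem 1** (Equivalence with P-LCP). *Solving LEMMs under C1 is P-LCP-complete. More precisely, given a P-LCP of dimension $n$ and an integer $p$ in unary, one can construct in polynomial time an LEMM with $5n+2$ variables and the following properties.*

1. *It satisfies C1 and C4. Apart from copies, it has $n$ max operators, all binary.*
2. *The values of these operators at the solution form the solution of the P-LCP.*
3. *It has exactly one negative coefficient, and only the equation containing it violates C2.*
4. *It satisfies $\gamma\le1+2^{-p}$.*
5. *VI converges from every starting point.*

*Proof.* By Lemma 1, it suffices to give the construction. Clear the denominators of $(\mathbf M,\mathbf r)$, and let $H\ge1$ be the largest absolute value of an entry. The solution of the P-LCP is the zero of

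$$
F_i(\mathbf x)=\frac1{2H}\min\{x_i,\ (\mathbf M\mathbf x+\mathbf r)_i\}.\tag{7}
$$

All its coefficients and constants have absolute value at most $1/2$. For any choice of rows, the $k$th leading principal minor is $(2H)^{-k}$ times a principal minor of $\mathbf M$, where the empty minor is $1$. Each such minor of $\mathbf M$ is a positive integer. So the leading minors are at least $2\mu$, where

$$
\mu=\tfrac12(2H)^{-n}.\tag{8}
$$

Choose $\varepsilon$ of polynomial bit length satisfying (3) and $3n\varepsilon\le2^{-p}$. Take $\mathbf A_i^s$ and $\beta_i^s$ as in the proof of Lemma 3, and form the system

$$
\begin{array}{ll}
\text{layer 1:}&\mathbf x'=\mathbf x,\qquad \sigma=\mathbf 1^\top\mathbf x,\\
\text{layer 2:}&\mathbf x''=\mathbf x',\qquad \tau=-\varepsilon\sigma-\varepsilon,\\
\text{layer 3:}&u_i^s=(\mathbf A_i^s+\varepsilon\mathbf 1^\top)\mathbf x''+\tau+(\beta_i^s+\varepsilon),\\
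\text{layer 0:}&x_i=\max\{u_i^0,u_i^1\}.
\end{array}
$$

This is a layered realization of $\mathbf x-\mathbf EF(\mathbf x)$, so Lemma 3 gives Items 1, 2 and 5. The entries of $\mathbf A_i^s$ and the numbers $\beta_i^s$ are at least $-\varepsilon$, which gives Item 3.

For $\mathbf Q\in\mathcal Q$, the block of $|\mathbf Q|^4$ at layer $0$ has rows $\mathbf A_i^s+2\varepsilon\mathbf 1^\top$. Their sums are at most $1+3n\varepsilon$. Hence $\varrho(|\mathbf Q|)^4\le1+2^{-p}$, which gives Item 4. □

**Remark 1.** Both reductions preserve the number of binary choices. The question in [4] about subexponential algorithms or exponential lower bounds under C1 is therefore the same question for P-LCP, with the same exponent. Item 5 shows that excluding divergence of VI does not make the problem easier. Item 3 contrasts with the class {C1, C2, C4}, which is polynomially solvable [3].

## 4 A Dichotomy for LEMM Subclasses

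Let $\Gamma$ be a fixed finite set of rational vectors, which we call *gates*. A *$\Gamma$-LEMM* is an LEMM in which the non-zero coefficients of each affine equation form, up to order, a sublist of some gate. Omitting an entry amounts to feeding a constant into that input. Constants and min and max operators are unrestricted. For example, $\Gamma=\{(\frac12,\frac12)\}$ covers SSGs.

**Theorem 2** (Dichotomy). *Halting $\Gamma$-LEMMs are solvable in polynomial time if at least one of the following holds:*

1. *all entries of all gates are non-negative;*
2. *every gate has $\ell_1$ norm at most one;*
3. *every gate has at most one non-zero entry;*
4. *all entries of all gates are integers.*

*Otherwise the problem is P-LCP-complete, even under C4 and the promise that VI converges from every starting point.*

### 4.1 The tractable subclasses

**Lemma 4.** *LEMMs under C1 with $\gamma\le1$ are solvable in polynomial time.*

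*Proof.* Let $\mathbf x^*$ be the solution. For $\mathbf Q\in\operatorname{conv}(\mathcal Q)$, the number $\det(\mathbf I-\mathbf Q)$ is a convex combination of the determinants of pure policies. These are positive rationals of polynomial bit length. By Cramer's rule, we can compute an integer $N\ge1$ of polynomial bit length that bounds:

- $\|\mathbf Q\|$ and $\|(\mathbf I-\mathbf Q)^{-1}\|$ on $\operatorname{conv}(\mathcal Q)$;
- $\|\mathbf x^*\|$ and the denominators of the entries of $\mathbf x^*$.

Multiply all affine coefficients by $1-\eta$, where $\eta=1/(16N^5)$. Write $\mathbf Q_\eta$ and $v_\eta$ for the resulting matrices and operator.

No policy has a cycle consisting only of min and max variables, since this would give the eigenvalue $1$. Hence every walk of length $n$ uses an affine row, and $|\mathbf Q_\eta|^n\le(1-\eta)|\mathbf Q|^n$ entrywise. The new system therefore satisfies C1+.

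Take $\mathbf h$ from Proposition 1. In the norm $\max_i|x_i|/h_i$, the map $v_\eta$ contracts by the factor $1-1/\|\mathbf h\|$. It preserves the ball of radius $\|\mathbf h\|(1+\|\mathbf b\|)$ about zero. After rescaling this ball to the cube, Proposition 2 approximates its fixed point $\mathbf x^\eta$ within $1/(8N^2)$ in polynomial time.

By (2), some $\mathbf Q\in\operatorname{conv}(\mathcal Q)$ satisfies

$$
(\mathbf I-\mathbf Q)(\mathbf x^\eta-\mathbf x^*)=v_\eta(\mathbf x^\eta)-v(\mathbf x^\eta).
$$

Thus $\|\mathbf x^\eta-\mathbf x^*\|\le\eta N^2\|\mathbf x^\eta\|$. Since $\eta N^2\le1/2$, this implies $\|\mathbf x^\eta-\mathbf x^*\|\le2\eta N^3=1/(8N^2)$. Proposition 3 now recovers $\mathbf x^*$. □

**Lemma 5.** *LEMMs under C1 with integer coefficients are solvable in polynomial time.*

*Proof.* If some $\mathbf Q\in\mathcal Q$ had non-zero eigenvalues, their product would be a non-zero integer of modulus less than one. So every $\mathbf Q\in\mathcal Q$ is nilpotent, and $\det(\mathbf I-\mathbf Q)=1$. All principal minors of the matrix $\mathbf M$ in Lemma 1 therefore equal $1$.

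Suppose the digraph of the non-zero off-diagonal entries of $\mathbf M$ has a cycle. Let $S$ be the vertex set of a shortest one. This cycle has no chords, so $\det\mathbf M_{S,S}$ equals $1$ plus or minus the product of its entries. This is a contradiction.

The digraph is thus acyclic. We can evaluate $z_i=\max\{0,-r_i-\sum_{j\ne i}M_{ij}z_j\}$ in topological order. □

### 4.2 The hard subclasses

Assume now that all four conditions of Theorem 2 fail. A *circuit* is an acyclic system of copies and affine $\Gamma$-equations with zero constants. It computes a linear form in its inputs.

**Lemma 6** (Approximation by circuits). *Given a rational linear form and an integer $L$ in unary, one can construct in polynomial time a circuit whose coefficients differ from those of the form by at most $2^{-L}$.*

*Proof.* Let $\Sigma$ be the set of scalars $s$ for which some circuit computes $x\mapsto sx$. It contains $0$, $1$ and all entries of gates, and it is closed under multiplication. Constants in $O(\cdot)$ may depend on $\Gamma$.

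*Step 1: integer combinations.* Some gate has two non-zero entries $a,b$. Put $c=(ab)^2$. We can compute

$$
c(x+y)=ab\,\big(a(bx)+b(ay)\big).
$$

A binary tree of depth $h$ then computes $c^h$ times the sum of its leaves. Leaves may be repeated or set to zero.

Some gate has a negative entry $-p/q$, with $p,q$ positive integers. Choose $h_0$ with $2^{h_0}\ge\max\{p,q\}$, and put $c_0=pc^{h_0}$. Using $p$ leaves $x$, or $q$ leaves $-(p/q)x$, shows that $\pm c_0\in\Sigma$. Consequently, for integers $m_j$ with $\sum_j|m_j|\le2^h$, a circuit of size $O(2^h)$ computes

$$
c_0c^h\sum_jm_jy_j.\tag{9}
$$

*Step 2: an expanding scalar.* Suppose that $\Sigma\subseteq[-1,1]$, and let $\nu=-\inf\Sigma\in(0,1]$. Take a gate whose positive entries sum to $P$ and whose negative entries sum to $-N$, with $P+N>1$.

Feed it scalars equal to $1$ or approaching $-\nu$, chosen first to maximize and then to minimize its output. This gives

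$$
P+N\nu\le1,\qquad P\nu+N\le\nu.
$$

Adding these yields $P+N\le1$, a contradiction. After squaring, we obtain $\lambda\in\Sigma$ with $\lambda>1$.

*Step 3: a contracting scalar.* We find $\theta\in\Sigma\cap(0,1)$. Some gate has an entry $r=u/w$ in lowest terms with $w\ge2$. If $|r|<1$, take $\theta=r^2$.

Otherwise we expand $w^{-k}$ in the base $r$, as in rational base numeration [1]. Since $u$ is invertible modulo $w$, we can move any element of $w^{-j}\mathbb Z$ into $w^{-(j-1)}\mathbb Z$ by subtracting $dr^j$ for an integer $0\le d<w$. Doing so for $j=k,\dots,1$ leaves an integer $m$ with $|m|\le2^{O(k)}$.

Division with remainder gives $m=d+um'$ with $|d|<|u|$ and $|um'|\le|m|$. Thus

$$
m=d+r(wm'),\qquad |wm'|\le|m|/|r|.
$$

Repeat this on the integer $wm'$. The process reaches zero after $O(k)$ steps. Altogether, $w^{-k}=\sum_jm_jr^j$ with integers $m_j$ and $\sum_j|m_j|=O(k)$.

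Apply (9) with $y_j=r^jx$ and $h=O(\log k)$. It shows that $c_0c^hw^{-k}\in\Sigma$. This positive number tends to zero as $k\to\infty$, which provides $\theta$.

*Step 4: approximation.* Fix $h$ with $(2^h-1)\theta\ge1$. Put $\omega=c_0c^h$ and $W=\omega(2^h-1)$. By multiplying powers of $\lambda$ and $\theta$, we find $s\in\Sigma$ with $\beta:=\omega s\in[\theta/2,1/2)$.

Let $m$ be an integer with $|m|\le2^h-1$. By (9), a circuit for a scalar $t'$ yields one for $\omega m+\beta t'$, using $O(1)$ further equations.

Given $|t|\le W$, let $m$ be an integer nearest to $t/\omega$. Then $|m|\le2^h-1$ and

$$
t=\omega m+\beta t',\qquad |t'|\le\frac{\omega}{2\beta}\le\frac\omega\theta\le W.
$$

Iterate $\ell$ times and replace the last remainder by zero. This approximates $t$ within $W2^{-\ell}$ by a circuit of size $O(\ell)$. For larger $t$, first factor out a power of $\lambda$.

To approximate $\sum_{j=1}^nt_jx_j$, put $h'=\lceil\log_2(n+1)\rceil$ and apply (9) at depth $h'$ to approximations of $t_jx_j/(c_0c^{h'})$. All required precisions have polynomially many bits. □

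*Proof of Theorem 2.* In Case 1, $|\mathbf Q|=\mathbf Q$. In Case 2, $\|\mathbf Q\|\le1$. In Case 3, each row has at most one non-zero entry, so $|\mathbf Q|^t=|\mathbf Q^t|$ for all $t$. Under C1, each of these gives $\gamma\le1$, and Lemma 4 applies. Case 4 is Lemma 5.

Suppose all four conditions fail. Lemma 1 gives the reduction to P-LCP. For the converse, take $F$ and $\mu$ from (7) and (8), and take $K$ and $\varepsilon$ from (3). By Cramer's rule, $R=n!H^n$ bounds the numerators and denominators of the entries of the P-LCP solution $\mathbf x^*$. Put $\delta=1/(4KR^3)$.

By Lemma 6, we can construct circuits for rows $\tilde{\mathbf A}_i^s$ that are entrywise within $\delta\varepsilon^n$ of $\mathbf e_i^\top-\varepsilon^i\mathbf J_i^s$. Add the constant $-\varepsilon^ic_i^s$ in the last affine equation of each circuit. Define

$$
\tilde{\mathbf J}_i^s=\varepsilon^{-i}(\mathbf e_i^\top-\tilde{\mathbf A}_i^s),\qquad \tilde F_i(\mathbf x)=\min_s(\tilde{\mathbf J}_i^s\mathbf x+c_i^s).
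$$

The entries of $\tilde{\mathbf J}_i^s$ differ from those of $\mathbf J_i^s$ by at most $\delta$, so they lie in $[-1,1]$. Every leading principal minor changes by at most $n\cdot n!\,\delta\le\mu$, and therefore remains at least $\mu$.

Insert copies to obtain a layered realization of $\mathbf x-\mathbf E\tilde F(\mathbf x)$. It is a $\Gamma$-LEMM. By Lemma 3, it satisfies C1 and C4, VI converges on it, and its solution contains the zero $\tilde{\mathbf x}$ of $\tilde F$. Since $\tilde F$ is $\mu$-regular,

$$
\|\tilde{\mathbf x}-\mathbf x^*\|\le\frac Kn\|\tilde F(\mathbf x^*)\|\le K\delta R=\frac1{4R^2}.
$$

Proposition 3 recovers $\mathbf x^*$. □

**Remark 2.** Tractability is not monotone in the size of the coefficients. The single gate $t(x-y)$ gives a polynomial problem when $|t|\le1/2$ or $t$ is an integer. It gives a P-LCP-complete problem for every other rational $t$.

Lemma 4 and Theorem 1 also locate a sharp threshold for the parameter $\gamma$. The condition $\gamma\le1$ suffices for tractability, while an exponentially small excess already allows all of P-LCP.

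## 5 Halting LEMMs with a Spectral Gap

It is asked in [4] whether a constant gap makes halting LEMMs polynomially solvable. Since $\gamma<1$ already means C1+, we read the question as concerning

$$
\hat\gamma=\max_{\mathbf Q\in\operatorname{conv}(\mathcal Q)}\varrho(\mathbf Q).
$$

Lemma 1 suggests using interior-point methods. The *handicap* of $\mathbf M$ [10] is the least $\kappa\ge0$ such that, for all $\mathbf z$,

$$
(1+4\kappa)\sum_i\max\{z_i(\mathbf M\mathbf z)_i,0\}\ge\sum_i\max\{-z_i(\mathbf M\mathbf z)_i,0\}.
$$

Let $\kappa^*$ be its infimum over positive diagonal rescalings of rows and columns. E.-Nagy and Végh [6] solve P-LCP in time polynomial in $\kappa^*$ and the input size. This bound does not answer the question.

**Theorem 3.** *For every $m\ge3$ there is an LEMM with $O(m)$ variables and $\hat\gamma\le2^{-1/3}$ whose LCP in Lemma 1 satisfies*

$$
1+4\kappa^*\ge\tfrac14(16/9)^{m-3}.
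$$

*Proof.* Consider the equations

$$
y_t=f_t+g_t,\qquad u_t=\max\{y_t,-y_t\},\qquad f_{t+1}=\frac{u_t+f_t}2,\qquad g_{t-1}=\frac{u_t-g_t}2
$$

for $t\in[m]$. Set $f_1=g_m=0$, and omit $f_{m+1}$ and $g_0$. Use copies to arrange the variables in three layers, which compute $(f,g)$, then $\pm y$, then $u$.

*The spectral radius.* A mixed policy replaces the maximum by $d_ty_t$ with $d_t\in[-1,1]$. First suppose that all $|d_t|<1$. Choose positive $\omega_0,\dots,\omega_m$ with

$$
\omega_t/\omega_{t-1}=\sqrt{(1-d_t)/(1+d_t)}.
$$

Multiply both $f_{t+1}$ and $g_t$ by $\omega_t$. In these coordinates, three steps send $(f_t,g_t)$ to $(f_{t+1},g_{t-1})$ by the matrix

$$
\frac12\begin{pmatrix}\sqrt{1-d_t^2}&d_t\\ d_t&-\sqrt{1-d_t^2}\end{pmatrix}.
$$

This is half an orthogonal matrix. The input pairs are disjoint, as are the output pairs. So the three-step map has Euclidean norm at most $1/2$, and $\varrho(\mathbf Q)^3\le1/2$. Continuity extends the bound to $|d_t|\le1$.

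*The handicap.* Treat $u$ as free. Every solution of the remaining linear equations gives $\mathbf z=u-y$ and $\mathbf M\mathbf z=u+y$. Hence $z_t(\mathbf M\mathbf z)_t=u_t^2-y_t^2$.

One such solution has $u_1=1$, $u_m=0$, and $u_t=y_t$ otherwise. It is given by

$$
f_t=\tfrac12(4/3)^{t-2}\ \ (2\le t<m),\qquad f_m=f_{m-1},\qquad g_t=\tfrac12f_{t+1}\ \ (t\le m-2),\qquad g_{m-1}=0.
$$

Its products are $15/16$ at $t=1$, and $-X$ at $t=m$, where $X=\frac14(16/9)^{m-3}$. All other products vanish.

The linear equations are invariant under

$$
(f_t,g_t,u_t)\mapsto(-1)^t\,(g_{m+1-t},\,f_{m+1-t},\,-u_{m+1-t}).
$$

This gives a second solution in which the products at the two ends are exchanged.

A rescaling multiplies the $t$th product by some $\alpha_t>0$. The handicap $\kappa$ of the rescaled matrix therefore satisfies

$$
(1+4\kappa)\alpha_1\ge X\alpha_m,\qquad (1+4\kappa)\alpha_m\ge X\alpha_1.
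$$

Multiplying these inequalities gives $1+4\kappa\ge X$. □

## 6 Discussions

The halting condition was introduced as a natural extension of stopping in stochastic games. Theorem 1 shows that it captures exactly the complexity of P-LCP. Together with Proposition 2, this means that the classes C1 and C1+ differ under polynomial-time reductions if and only if P-LCP has no polynomial-time algorithm. By Theorem 2, no finite set of rational gates defines a class of intermediate complexity.

The constant-gap question of [4] is not resolved here. Our hard instances use $n$ separated time scales, so their gap $1-\hat\gamma$ is exponentially small. Theorem 3 rules out only one route to an algorithm. We do not know whether every fixed $\hat\gamma<1$ permits polynomial time, or whether hardness survives an inverse-polynomial gap.
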